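# The Number of Features a Decision Tree Needs in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A tree classifier which may split its classes in any way at any node is a variable-length feedback code. We ask how many features must be available, as opposed to measured, for a tree to perform as well as such a code. The features are binary, and each can be measured once through a binary symmetric channel. For $K$ equiprobable classes and misclassification probability $\delta\le 1/\ln K$, we prove that the number of features needed to come within an additive constant of the best average depth is of the order of**

$$\log K+\min\left\{K\log\frac1\delta,\ \frac{\log^2(1/\delta)}{\log\log(1/\delta)}\right\}.$$

**When there are many classes and the number $N$ of features is smaller, but still ample for reliable classification, the excess depth is of the order of $\log^2(1/\delta)/N$. In particular, a fixed codeword which is read adaptively can attain Burnashev's error exponent if and only if a vanishing fraction of it is read.**

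## I. Introduction

A tree classifier measures only a few of the features available to it. Goodman and Smyth [1] studied this saving by treating the class as a message, its feature vector as a codeword, and each measurement as one use of a noisy channel. Their upper bound on the average depth assumes that the best split of the classes is available at every node, and they point out that an actual feature set need not contain it. They also take the number of features to be much larger than the class entropy, without saying how much larger. This suggests a question which, to our knowledge, has not been asked: how many features must exist before the absence of all the others ceases to matter?

Without noise the answer is simple, since the bits of a Huffman code can serve as the features. With noise, two extreme cases have been studied. If every split is available as often as we wish, the tree is a variable-length feedback code. Burnashev [2] found the error exponent of such codes, and Yamamoto and Itoh [3] attained it by forming a tentative decision and then confirming it. Sharper bounds on the average length appear in [4]–[6]. These schemes confirm a class $c$ by repeatedly asking "is it $c$?" They therefore call for at least on the order of $K\log(1/\delta)$ features, where $K$ is the number of classes and $\delta$ the error probability. At a fixed rate this is exponential in the depth of the tree.

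At the other extreme the features are measured in a fixed order, and only the stopping time is adaptive. This is decision feedback [7], [8]. Now $O(\log(K/\delta))$ features suffice, but the resulting error exponents fall well short of Burnashev's.

The closest work between these extremes is that of Draper *et al.* [9], who confirm a hash of the tentative decision. We borrow this idea, although their aim is to save bits on the feedback link, which is a different resource. Chen *et al.* [10] compare the mutual information algorithm with the best tree on a *given* set of noisy features. Dagan *et al.* [11] count the *noiseless* questions needed to serve all class distributions at once.

Here we determine the required number of features to within a constant factor. We first derive a lower bound on the average depth which exceeds Burnashev's by a term inversely proportional to the number of features. We then give a feature set and a termination rule which match this bound in order of magnitude. At a fixed rate, the conclusion is that a tree of average depth $\bar d$ needs on the order of $\bar d^{\,2}/\log\bar d$ features to choose from.

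## II. The Feature Table Model

Let the class variable $C$ take $K\ge2$ values with positive probabilities $p(c)$, the largest being $p_{\max}$. A *table* of $N$ features assigns bits $x_1(c),\dots,x_N(c)$ to each class. Measuring feature $j$ yields a bit $A_j$ with distribution $W(\cdot\mid x_j(C))$, where $W$ is the binary symmetric channel with noise level $0<\epsilon<1/2$. The errors are independent of one another and of $C$. This is the channel model of [1, Fig. 3] with binary symmetric channels.

Each feature has one noisy value, so it appears at most once on any path of a tree. Two features may have identical columns; thus an independent repetition of a measurement counts as another feature. We write $T$ for the leaf reached, $\bar d$ for the average depth, and $P_e$ for the probability of misclassification.

Information is measured in nats, and $\mathrm{KL}$ denotes relative entropy. Put

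$$\kappa=\ln2-H_2(\epsilon),\qquad L=\frac{1-\epsilon}{\epsilon},\qquad D=(1-2\epsilon)\ln L,\qquad \chi=\frac{(1-2\epsilon)^2}{\epsilon(1-\epsilon)}.$$

Here $\kappa$ is the capacity of $W$, and $D$ is the relative entropy between its two rows. For a target error probability $\delta$ define

$$m=\frac{\ln(1/\delta)}{D},\qquad d_0=\frac{H(C)}{\kappa}+m. \tag{1}$$

The first term of $d_0$ is the cost of finding the class, and the second is the cost of confirming it. As a numerical example, $\epsilon=0.1$ gives $\kappa=0.368$ and $D=1.758$. With $2^{20}$ equiprobable classes and $\delta=10^{-6}$, the two terms are $37.7$ and $7.9$.

Throughout, the positive constants $\alpha_i$ and those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\epsilon$. We assume that $m$ exceeds a sufficiently large constant of this kind, and that

$$p_{\max}\le\tfrac12,\qquad \delta\ln K\le1. \tag{2}$$

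The second condition excludes the range in which much depth can be saved by giving up on a fraction $\delta$ of the samples.

Let $d^*(N)$ be the least average depth over all tables of at most $N$ features and all trees on them with $P_e\le\delta$. It is infinite if there is no such tree. We study the *excess depth*

$$\Delta(N)=d^*(N)-d_0 .$$

The following lemma justifies $d_0$ as the benchmark.

*Lemma 1:* Every tree on every table satisfies

$$\bar d\ \ge\ d_0-\alpha_0\,(1+P_e/\delta). \tag{3}$$

In particular, $\Delta(N)\ge-2\alpha_0$ for all $N$.

*Proof:* See Appendix I.

This is a form of Burnashev's converse, proved by the drift method of [2] and [4], and we claim no novelty for it. We include a proof because we need a constant remainder for arbitrary class distributions.

## III. A Lower Bound on the Average Depth

Consider why a small table should be costly. A measurement confirms a class at the full rate $D$ only if it separates that class from nearly all of its rivals. Each class needs about $m$ such measurements. Among $N$ features, a typical feature must then serve a fraction $m/N$ of the classes, and it cannot separate each of these from all the others. A fraction $m/N$ of the confirmation should therefore be wasted.

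*Theorem 1:* For every $N$,

$$\Delta(N)\ \ge\ \frac{m^2}{4N}-\frac{\ln m}{\kappa}-O(1+mp_{\max}). \tag{4}$$

*Proof:* See Appendix II.

The count above is in the spirit of Plotkin's bound [12], and the proof divides each path into two phases, as do Berlin *et al.* [13]. The difficulty is that the rivals of a class depend on the path, and different classes emerge as candidates at different depths. There need not be a single node at which the count can be made. We replace it with a maximal inequality for each feature: the posterior probability of the feature's true value ever falls to $a$ or below with probability at most $2a$.

The term $(\ln m)/\kappa$ may look like a defect of the proof. We shall see that a term of this order is really present.

## IV. A Feature Table and a Termination Rule

Fix an integer $q$. Sort the classes by decreasing probability and cut the list into *groups* of $q$, the last possibly smaller. A class is specified by its group $g$ and its rank $r\in\{0,\dots,q-1\}$ in the group. Give each group the weight

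$$w_g=\frac{q\max_{c\in g}p(c)}{1+qp_{\max}}.$$

For every group but the first, the numerator is at most the probability of the preceding group. Hence

$$\sum_g w_g\le1,\qquad \ln\frac{1}{w_g}+\ln q\le\ln\frac1{p(c)}+qp_{\max}\quad(c\in g). \tag{5}$$

Put $\Lambda=\ln(21/\delta)$, $B=\lceil4m\rceil$ and $\ell=\chi B/q$. If there is only one group, put $\ell=0$ instead.

The table has four types of features. All random choices are uniform and independent.

*Type 1:* There are $N_1=O(\ln K+m)$ features, each of which assigns a random bit to every group.

*Type 2:* There are $qB$ banks of two features. In each bank every group chooses one of the two features as its own. Each class has a random bit on its group's feature and 0 on the other.

*Type 3:* There are $B$ banks of $q$ features, indexed modulo $q$. In each bank every group chooses an offset $h(g)$. Class $(g,r)$ has 1 on feature $h(g)+r$ and 0 on the rest. Banks of this one-out-of-$q$ form are familiar from superimposed codes [14].

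*Type 4:* These features encode the rank alone, using a block code of length $O(\ln q+m)$ with maximal error probability at most $e^{-\Lambda}$.

We describe the tree by the procedure which traverses it. The procedure keeps a score $U_g$ for each group, initially $\ln w_g$, and a score $V_c$ for each class, initially $-\ln q$. Let

$$R(y)=\tfrac14W(y\mid1)+\tfrac34W(y\mid0).$$

At each node the first applicable rule below is followed, with ties broken in a fixed order. In each rule $x$ is the column of the measured feature and $y$ is the outcome.

1) If some class $c$, in group $g$, satisfies
$$V_c\ge\Lambda\quad\text{and}\quad U_g+V_c\ge\Lambda+\ell, \tag{6}$$
declare a leaf with label $c$.

2) If some $V_c\ge0$, *address* $c$: measure the feature of the next type 3 bank on which $c$ has a 1. Add $\ln[W(y\mid1)/W(y\mid0)]$ to $V_c$.

3) If some $U_g\ge0$, *address* $g$: measure the feature of $g$ in the next type 2 bank. Add $-\ln[2R(y)]$ to $U_g$, and add $\ln[2W(y\mid x(c))]$ to $V_c$ for each $c\in g$.

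4) Measure the next type 1 feature, and add $\ln[2W(y\mid x(g))]$ to every $U_g$.

If a bank is required and none of its type is left, the procedure *falls back*. It discards the type 2 terms from the scores $U_g$ and repeats rule 4 until some $U_g\ge\Lambda$. It accepts this group and finds the rank from the type 4 features. If a type 1 feature is ever required and none is left, it stops with an arbitrary label.

*Theorem 2:* There is a constant $q_0$ such that, for every integer $q$ with $q_0\le q\le m$ and every $N\ge\alpha_1(\ln K+qm)$,

$$\Delta(N)\ \le\ \left[\alpha_2\frac mq-\alpha_3\ln q\right]^{+}+O(1+qp_{\max}), \tag{7}$$

where $[z]^+=\max\{z,0\}$. If $K\le q$, the first term may be omitted.

*Proof:* See Appendix III.

The two terms in the bracket have a simple meaning. A class shares none of its confirming features with the rest of its group. It shares on the order of $m/q$ with any other class, and the allowance $\ell$ in (6) pays for this. However, the tree must in any case spend about $(\ln q)/\kappa$ measurements on finding the rank. The type 2 features make these same measurements test the group as well, at no loss of information about the rank. Evidence of the order of $\ln q$ against the other groups is thus obtained free of charge.

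## V. The Number of Features Required

We can now answer the question of the introduction.

*Theorem 3:* Let the classes be equiprobable, and put

$$N_0=\ln K+\min\left\{Km,\ \frac{m^2}{\ln m}\right\}. \tag{8}$$

a) If $N\ge\alpha_4N_0$, then $|\Delta(N)|=O(1)$.

b) If $N\le\alpha_5N_0$, then $\Delta(N)\ge\ln m$.

*Proof:* For a), let $q_1=\lceil 2\alpha_2m/(\alpha_3\ln m)\rceil$ and $q=\max\{q_0,\min\{K,q_1\}\}$. For large $m$ we have $\max\{q_0,\sqrt m\}\le q_1\le m$. Either $q\ge K$, or $q=q_1$ and the bracket in (7) vanishes. Also $qp_{\max}\le q_0$ and $\ln K+qm=O(N_0)$. Theorem 2 and Lemma 1 give the result.

For b), suppose first that $\ln K$ is the larger term in (8). If $\alpha_5\le1/2$, then $N\le\ln K$. Lemma 1 requires $\bar d>\ln K$, so no tree has $P_e\le\delta$. If the other term is the larger, then

$$\frac{m^2}{4N}\ge\frac1{8\alpha_5}\max\left\{\frac mK,\ \ln m\right\},$$

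and Theorem 1 gives the result for small enough $\alpha_5$. ∎

Below this threshold the excess depth is inversely proportional to the size of the table.

*Corollary to Theorems 1 and 2:* If $p_{\max}\le1/m$ and $\alpha_6(\ln K+m)\le N\le\alpha_7m^2/\ln m$, then

$$d^*(N)=\frac{H(C)}{\kappa}+m+\Theta\!\left(\frac{m^2}{N}\right). \tag{9}$$

*Proof:* For small $\alpha_7$, the right side of (4) is at least $m^2/(8N)$. For large $\alpha_6$, Theorem 2 applies with $q=\lfloor N/(2\alpha_1m)\rfloor$. ∎

Consider equiprobable classes, with $\ln K$ and $m$ growing in proportion. This is communication at a fixed rate below capacity, and Burnashev's exponent is attained exactly when $d^*(N)/d_0\to1$. By Theorem 1 this fails whenever $N/d_0$ stays bounded along a subsequence. If $N/d_0\to\infty$, we may let $q\to\infty$ in Theorem 2, and it holds. Thus any superlinear number of features gives the optimal exponent, while optimality to within a constant takes $\Theta(d_0^2/\ln d_0)$ features.

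When the classes are not too numerous we can find the constant in (9). It is the same at every noise level.

*Theorem 4:* Let $m\to\infty$ with $p_{\max}\le1/m$, $N/m\to\infty$ and $\ln K=o(m^2/N)$. Then

$$\Delta(N)=(1+o(1))\,\frac{m^2}{N}. \tag{10}$$

*Proof:* See Appendix IV.

For example, with $m^2$ equiprobable classes and $m^{3/2}$ features, the best tree makes $(1+o(1))\sqrt m$ more measurements than the best feedback code.

## VI. Conclusion

We have found, to within a constant factor, how large a feature set must be before a tree classifier loses only a bounded amount of depth by being confined to it. When there are many classes, the number grows only logarithmically with them, but almost quadratically with $\log(1/\delta)$. At high reliability, therefore, it is confirming the class which calls for a large table. The features which do this in our construction are sparse, and yield little information at the root.

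Several problems remain. The constants $\alpha_4$ and $\alpha_5$ do not match, and we know the constant in (9) only in the range of Theorem 4. Our trees are not grown by the top-down mutual information algorithm of [1]. Theorem 1 applies to that algorithm, but we do not know whether it can attain $d_0+O(1)$ with $O(N_0)$ features.

## Appendix I

*Proof of Lemma 1*

Consider an internal node with posterior distribution $\pi$, and let $I\le\kappa$ be the information which its feature yields. Let $Q$ be the distribution of the outcome, $W_c$ its distribution given $C=c$, and $Q_c$ its distribution given $C\ne c$. Let $s_c$ be the posterior probability, given $C\neq c$, that $C$ and $c$ differ on the feature. With $\theta=1-2\epsilon$,

$$|W_c(1)-Q_c(1)|=\theta s_c,\qquad Q-Q_c=\pi(c)(W_c-Q_c).$$

Define

$$\Phi(\pi)=-\sum_c\pi(c)\ln(1-\pi(c)),\qquad \Psi(\pi)=\sum_c(1-\pi(c))\ln(1-\pi(c)),$$

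and note that $-1\le\Psi\le0$. By Bayes' rule and Pinsker's inequality, their expected increments at the node are

$$\phi=\sum_c\pi(c)\phi_c,\qquad \phi_c=\sum_yW_c(y)\ln\frac{Q(y)}{Q_c(y)},$$

$$\psi=\sum_c(1-\pi(c))\,\mathrm{KL}(Q_c\|Q)\ \ge\ 2\theta^2\sum_c(1-\pi(c))\pi(c)^2s_c^2 .$$

We claim that

$$I/\kappa+\phi/D\le1+O(\psi). \tag{11}$$

The inequality $\ln z\le z-1$ gives

$$\phi_c\le\frac{\pi(c)\theta^2s_c^2}{Q_c(0)Q_c(1)}\le\chi\pi(c)s_c^2 .$$

The classes with $\pi(c)\le1/2$ therefore contribute at most $\chi\psi/\theta^2$ to $\phi$. If there is no other class, (11) follows.

Otherwise one class has $\pi(c)=1-\eta>1/2$. By convexity $\phi_c\le\mathrm{KL}(W_c\|Q_c)\le s_cD$. Also

$$I\le\sum_{c'}\pi(c')\,\mathrm{KL}(W_{c'}\|W_c)=\eta s_cD .$$

With $\rho=D/\kappa$, it follows that $I/\kappa+\pi(c)\phi_c/D\le s_c(1+\rho\eta)$. If $s_c\le1/(1+\rho)$, this is at most 1. If not, it is at most $1+\rho(1+\rho)\eta s_c^2$, while $\psi\ge\theta^2\eta s_c^2/2$. This proves (11).

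Weight (11) by the probability of the node and sum over the internal nodes. The terms $\psi$ sum to at most 1, and $\Phi(p)\le\ln2$ by (2). Hence

$$\frac{I(C;T)}{\kappa}+\frac{E\,\Phi(\pi_T)}{D}\le\bar d+O(1),$$

where $\pi_T$ is the posterior at the leaf. If its largest component is $1-\eta$, then $\Phi(\pi_T)\ge(1-\eta)\ln(1/\eta)\ge\ln(1/\eta)-1$. Since $E\eta\le P_e$, Jensen's inequality gives the first of the bounds

$$E\,\Phi(\pi_T)\ge\ln\frac1{P_e}-1,\qquad H(C\mid T)\le\ln2+\frac{P_e}{\delta}. \tag{12}$$

The second follows from Fano's inequality and (2). Finally $\ln(1/P_e)\ge Dm-P_e/\delta$, and (3) follows. ∎

## Appendix II

*Proof of Theorem 1*

Take a tree with $P_e\le\delta$. Let $\tau$ be the depth of the leaf reached, and let $\pi_t$ be the posterior after $t\le\tau$ measurements. Let $\sigma$ be the first $t$ at which $\pi_t(C)\ge1/m$, or $\tau$ if there is none. Note that $\sigma$ depends on the true class as well as on the path. One measurement multiplies a posterior probability by at most $L$, so

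$$\pi_\sigma(C)\le\beta:=\max\{p_{\max},L/m\}\le\tfrac12 .$$

*Step 1) The measurements before $\sigma$:* Let $\mathcal U_t$ be the set of classes whose posterior has stayed below $1/m$ through time $t$, and let $\mathcal U_{-1}$ contain all classes. These sets are determined by the path, and $\sigma>t$ exactly when $\tau>t$ and $C\in\mathcal U_t$. By telescoping,

$$\ln\frac{\pi_\sigma(C)}{\pi_\sigma(\mathcal U_{\sigma-1})}-\ln p(C)
=\sum_{t<\sigma}\left[\ln\frac{\pi_{t+1}(C)}{\pi_{t+1}(\mathcal U_t)}-\ln\frac{\pi_t(C)}{\pi_t(\mathcal U_t)}\right]
+\sum_{t<\sigma}\ln\frac{\pi_t(\mathcal U_{t-1})}{\pi_t(\mathcal U_t)} .$$

Condition on an internal node at depth $t$ and on $C\in\mathcal U_t$. The mean of the bracket is then the mutual information between $C$ and the next outcome under this conditioning, which is at most $\kappa$. The first sum thus has mean at most $\kappa E\sigma$.

Since $z\ln(z'/z)\le z'-z$, the $t$th term of the second sum contributes at most $\Pr\{\tau>t,\ C\in\mathcal U_{t-1}\setminus\mathcal U_t\}$ to the mean. These events are disjoint, so the second sum has mean at most 1.

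On the left side, $\pi_\sigma(C)\ge\pi_\tau(C)/m$, because either $\pi_\sigma(C)\ge1/m$ or $\sigma=\tau$. Using (12), we obtain

$$\kappa E\sigma\ \ge\ H(C)-H(C\mid T)-\ln m-1\ \ge\ H(C)-\ln m-3. \tag{13}$$

*Step 2) The measurements after $\sigma$:* Let $J$ be the set of features measured after time $\sigma$. For every feature put

$$a_j=\pi_\sigma\{c:\ x_j(c)=x_j(C)\},$$

and let $u_t=\ln[\pi_t(C)/(1-\pi_t(C))]$. By Bayes' rule,

$$e^{u_\sigma-u_\tau}=\sum_{c\ne C}\frac{\pi_\sigma(c)}{1-\pi_\sigma(C)}\prod_{j\in J}\frac{W(A_j\mid x_j(c))}{W(A_j\mid x_j(C))}.$$

Jensen's inequality gives

$$u_\tau-u_\sigma\le\sum_{j\in J}\frac{1-a_j}{1-\pi_\sigma(C)}\,\zeta_j ,$$

where $\zeta_j=\ln L$ if $A_j=x_j(C)$, and $\zeta_j=-\ln L$ otherwise. When a feature is about to be measured, its membership in $J$ and its coefficient are determined by $C$ and the path so far. Given these, $\zeta_j$ has mean $D$.

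Moreover $u_\sigma\le0$, and (12) gives $Eu_\tau=E\,\Phi(\pi_T)-H(C\mid T)\ge Dm-3$. Therefore

$$E\sum_{j\in J}(1-a_j)\ \ge\ m':=(1-\beta)(m-3/D). \tag{14}$$

Here $m-m'=O(1+mp_{\max})$ and $m'\ge m/4$.

*Step 3) The cost of sharing features:* Fix $j$, a bit $v$ and $a>0$. Consider the first node on the path, if any, at which $\{c:x_j(c)=v\}$ has posterior probability at most $a$. Conditioning on that node shows that the probability that it exists and $x_j(C)=v$ is at most $a$. Summing over $v$ gives $\Pr\{a_j\le a\}\le2a$. With $r_j=\Pr\{j\in J\}$, we get

$$E[a_j;\,j\in J]=\int_0^\infty\Pr\{j\in J,\ a_j>a\}\,da\ \ge\ \int_0^\infty[r_j-2a]^+da=\frac{r_j^2}{4}.$$

Let $n=\sum_jr_j=\bar d-E\sigma$. By (14) and the Cauchy–Schwarz inequality, $n\ge m'+n^2/(4N)$. In particular $N\ge n\ge m'\ge m/4$, so that

$$n\ \ge\ m'+\frac{m'^2}{4N}\ \ge\ m+\frac{m^2}{4N}-3(m-m').$$

Together with (13), this proves (4). ∎

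## Appendix III

*Proof of Theorem 2*

We use three standard facts.

- A nonnegative martingale which starts at $w$ ever reaches $\lambda$ with probability at most $w/\lambda$ (Ville's inequality).
- For $\lambda\ge1$ there is a block code with $k$ words, length $O(\ln k+\lambda)$ and maximal error probability at most $e^{-\lambda}$ [15, Ch. 5]. This supplies the type 4 features.
- Let $X_0=0$, and let $X_n$ have increments of size $O(1)$ whose conditional means exceed a positive constant. Then $E\sup_n(-X_n)=O(1)$, and the expected number of $n$ with $X_n\le\ln2$ is $O(1)$. Both statements follow by summing the Azuma–Hoeffding bound over $n$. We call this the *drift bound*.

We first average over the random table. Fix the true class $C$, and let $G$ be its group. Reveal the random choices defining a type 1 feature or a bank only when it is used. Each is used at most once, so these choices are independent of the past. Take $q_0\ge4$ so large that $\Lambda+\ell\le3Dm/2$.

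*Step 1) The increments:* Define the following sums of the first $n$ increments of a given kind:

- $S_n$, for the type 1 increments of $U_G$, which have mean $\kappa$;
- $M_n$, for the type 2 increments of $V_C$, which have mean $\kappa$;
- $Z_n$, for the type 3 increments of $V_C$, which have mean $D$;
- $\Gamma_n$, for the type 2 increments of $U_G$.

Each is a random walk with bounded independent steps, which we continue with fresh steps after the procedure ends. When $G$ is addressed, the outcome is a fair bit. Hence the steps of $\Gamma$ have mean $\gamma=\mathrm{KL}((\frac12,\frac12)\|R)>0$, and $e^{-\Gamma_n}$ is a martingale.

Call an increment *neutral* if its exponential has conditional mean 1. The other scores behave as follows.

a) For $g\ne G$, every increment of $U_g$ is neutral. For type 1, the bit $x(g)$ is independent of $y$. For type 2, the true class has a 1 on the feature of $g$ with probability $1/4$, so $y$ has distribution $R$.

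b) For $c\ne C$, every type 2 increment of $V_c$ is neutral, even given $y$.

c) For $c\in G$ with $c\ne C$, every type 3 increment of $V_c$ is neutral, since $C$ has a 0 on the measured feature. For $c\notin G$, the true class has a 1 there with probability $1/q$. The increment then has mean $-D(1-2/q)\le-D/2$, and its exponential has mean $1+\chi/q$.

All increments in a)–c) have conditional means below a negative constant.

*Step 2) The error probability:* We apply Ville's inequality to each way of making a wrong decision.

- For $c\in G\setminus\{C\}$, the martingale $e^{V_c}$ starts at $1/q$. Rule 1 accepts such a class with total probability at most $e^{-\Lambda}$.
- For $c\in g\ne G$, let $k_c\le B$ count the measurements addressed to $c$. Then $e^{U_g+V_c}(1+\chi/q)^{-k_c}$ is a martingale which starts at $w_g/q$, and it is at least $e^\Lambda$ when (6) holds. These classes contribute at most $e^{-\Lambda}$ in total.
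- In the fallback, a wrong group is accepted with probability at most $\sum_gw_ge^{-\Lambda}\le e^{-\Lambda}$.

A wrong rank in the fallback has probability at most $e^{-\Lambda}$, by the choice of the block code.

It remains to consider running out of type 1 features. This requires

$$S_{N_1}<\ln(1/w_G)+\max\{\Lambda,\ \sup_n(-\Gamma_n)\}.$$

The supremum exceeds $\Lambda$ with probability at most $e^{-\Lambda}$. The classes with $p(c)<e^{-\Lambda}/K$ have total probability at most $e^{-\Lambda}$. For the others $\ln(1/w_G)\le\ln K+\Lambda$, since $1+qp_{\max}\le q$ implies $w_G\ge p(C)$. By Hoeffding's inequality, a suitable $N_1=O(\ln K+m)$ gives $\Pr\{S_{N_1}<\ln K+2\Lambda\}\le e^{-\Lambda}$.

The average of $P_e$ over tables is therefore at most $7e^{-\Lambda}=\delta/3$.

*Step 3) Wrongly addressed measurements:* For $g\ne G$, the score $U_g$ ever becomes nonnegative with probability at most $w_g$. When it first does so, it is at most $\ln2$. By the drift bound, applied to the subsequent decrements of $U_g$, the group is then addressed $O(1)$ times on average.

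For $c\ne C$, the score $V_c$ first becomes nonnegative through type 2 increments alone. Given the past when its group is first addressed, this has probability at most $1/q$. The expected number of wrong classes ever addressed is thus at most $1+\sum_gw_g\le2$. Each of these is addressed $O(1)$ times on average, again by the drift bound. Hence the number $n_0$ of wrongly addressed measurements has mean $O(1)$.

*Step 4) The remaining measurements:* Let $n_1$ count the type 1 measurements, $n_2$ those addressed to $G$, and $n_3$ those addressed to $C$. By Wald's identity,

$$\kappa En_1=ES_{n_1},\qquad\kappa En_2=EM_{n_2},\qquad D\,En_3=EZ_{n_3}.$$

Let $S^*\ge0$ be the largest amount by which $S$ falls below $\ln(1/w_G)$ after first reaching that level. Define $M^*$ in the same way for the level $\ln q$. Put $Z^*=\sup_n(-Z_n)$ and $\Gamma^*=\sup_n(\gamma n/2-\Gamma_n)$. By the drift bound all four have mean $O(1)$. Let $F$ be the event that the procedure falls back.

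A type 1 feature is measured only when $U_G<0$ or, in the fallback, when $U_G<\Lambda$. The group $G$ is addressed only when $V_C<0$. Looking at the last measurement of each kind, we find

$$S_{n_1}\le\ln\frac1{w_G}+\Gamma^*+\Lambda\mathbf 1_F+\ln2,\qquad M_{n_2}\le\ln q+Z^*+\ln2. \tag{15}$$

Suppose now that $C$ is about to be addressed, having been addressed $n$ times before. Before $C$ was first addressed, $M$ must have reached $\ln q$, which takes at least $\log_2q$ steps. Before $G$ was first addressed, $S$ must have reached $\ln(1/w_G)$. Consequently

$$V_C\ge Z_n-M^*,\qquad U_G\ge\tfrac\gamma2\log_2q-S^*-\Gamma^* .$$

Rule 1 did not apply, so $V_C<\Lambda+[\ell-U_G]^+$. With $\ell'=[\ell-\frac\gamma2\log_2q]^+$ and $Y=S^*+M^*+\Gamma^*$, it follows that

$$Z_n<\Lambda+\ell'+Y\qquad\text{for every }n<n_3. \tag{16}$$

Thus $En_3\le m+\ell'/D+O(1)$, while (15) gives $En_2\le(\ln q)/\kappa+O(1)$.

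We next show that $\Pr(F)=O(1/m)$. Using up the type 2 banks requires $n_0+n_2\ge qB$, which has probability $O(1/m)$ by Markov's inequality. Using up the type 3 banks requires $n_0\ge m$ or $n_3>3m$. By (16), the latter implies $Y\ge Dm/2$ or $Z_{\lfloor3m\rfloor}<2Dm$. Each of these three events has probability $O(1/m)$, by the inequalities of Markov and Chebyshev.

It follows from (15) that $En_1\le\ln(1/w_G)/\kappa+O(1)$. The $O(m)$ features of type 4 are measured only on $F$, and add $O(1)$ on average. Adding these counts, using (5) and averaging over $C$, we conclude that the average of $\bar d$ over tables is at most

$$d_0+\ell'/D+O(1+qp_{\max}).$$

*Step 5) The choice of one table:* By Lemma 1, the quantity $X=\bar d-d_0+\alpha_0(1+P_e/\delta)$ is nonnegative for every table. By Markov's inequality, the events $X>3EX$ and $P_e>\delta$ each have probability at most $1/3$. Some table therefore has $P_e\le\delta$ and

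$$\bar d-d_0\le3\ell'/D+O(1+qp_{\max}).$$

Since $\ell\le5\chi m/q$, this is (7), and $\ell'=0$ when $K\le q$. The table has $N_1+3qB+O(m)=O(\ln K+qm)$ features. ∎

## Appendix IV

*Proof of Theorem 4*

Since $K\ge m$, both $\ln m$ and $H(C)$ are $o(m^2/N)$. We must therefore show that $d^*(N)=m+(1+o(1))m^2/N$.

*Lower bound:* Step 2 of Appendix II remains valid with $\sigma=0$, and now $m'=m-O(1)$. In this case $a_j$ is the prior probability of the true value of feature $j$, so $E[1/a_j]\le2$. As $1/a_j\ge1$, we have $E[1/a_j;\,j\in J]\le1+r_j$. The Cauchy–Schwarz inequality then gives $E[a_j;\,j\in J]\ge r_j^2/(1+r_j)$. By (14) and concavity,

$$m'\le\sum_j\frac{r_j}{1+r_j}\le\frac{\bar dN}{\bar d+N}.$$

Hence $\bar d\ge m'+m'^2/N$, as required.

*Upper bound:* Fix $0<\eta<1/2$, and put

$$B=\lceil(1+\eta)m\rceil,\qquad q=\lfloor(1-\eta)N/B\rfloor,\qquad v=B/q .$$

Then $v\sim\frac{(1+\eta)^2}{1-\eta}\,\frac{m^2}{N}$, so $v=o(m)$ and $\ln K=o(v)$.

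Take $B$ banks of $q$ features. In each bank give every class a single 1, in an independent random position. Two given classes share a position in more than $(1+\eta)v$ banks with probability at most $e^{-\eta^2v/3}$. This is $o(K^{-2})$, so we can fix a choice in which no pair does.

Add two block codes for the class. The first has length $O(\ln K)$ and maximal error probability at most $1/m$. The second has length $O(m)$ and maximal error probability at most $\delta/2$. For large $m$ there are at most $N$ features in all.

The tree decodes the first code to obtain a candidate $c$. It then measures, bank by bank, the features on which $c$ has a 1. It accepts $c$ as soon as the log-likelihood ratio of these measurements, for $c$ against every other class, is at least $\ln(2/\delta)$. If the banks run out first, it decodes the second code. By Ville's inequality a wrong candidate is accepted with probability at most $\delta/2$, so $P_e\le\delta$.

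Suppose that the candidate is correct. Its log-likelihood ratio against $c'$ is a random walk $Z_n$ with drift $D$, less the steps taken at banks shared with $c'$. By Hoeffding's maximal inequality, the subtracted amount is at most $(1+2\eta)Dv$ for all $n$ and $c'$, except with probability $Ke^{-\Omega(\eta^2v)}$. For large $m$ this is at most $1/m$.

Let $\nu$ be the first $n$ with $Z_n\ge\ln(2/\delta)+(1+2\eta)Dv$. Wald's identity gives $E\nu\le m+(1+2\eta)v+O(1)$. Since $v=o(m)$, Hoeffding's inequality gives $\Pr\{\nu>B\}\le1/m$ for large $m$.

Outside events of total probability $3/m$, the tree therefore stops after the first code and at most $\nu$ banks. Its depth is always $O(m)$. Hence

$$\bar d\le m+(1+2\eta)v+O(\ln K).$$

Letting $m\to\infty$ and then $\eta\to0$ completes the proof. ∎
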